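# Near-Optimal Polynomial-Time Reconstruction for Compressed Sensing under Poisson Noise using Correlated Binary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a non-negative signal with $m$ pixels and total intensity $I$, which is $s$-sparse in an orthonormal basis and is observed through $N$ binary masks under Poisson noise. Patil, Gurumoorthy and Rajwade bounded the relative error of a tractable estimator by $O(N/\sqrt I)$. The best published rate for tractable estimators in their model is $\sqrt{s\log m/I}$. Both results need $I$ to be known and $N\gtrsim s\log m$. We show that correlating the pixels within each mask gives a polynomially smaller error in low light. For bases such as the DCT and the Hadamard basis, a polynomial-time estimator attains $(s/(mI))^{1/4}+(s/(mN))^{1/2}$ for $I\ge m/s$, up to logarithmic factors. This holds even when $N$ is far smaller than $s$. The same estimator attains $\sqrt{s\log m/I}$ in every basis when $N\gtrsim s\log m$. Neither the masks nor the estimator depend on $I$ or $s$, and compressible signals are covered. For the DCT and Hadamard bases, we prove that the new rate is optimal in low light, up to logarithmic factors, among all single-pixel schemes, including those that choose masks adaptively.

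## 1. Introduction

Compressed sensing seeks a signal $x=\Psi\theta\in\mathbb R^m$ from $N\ll m$ linear measurements, where $\Psi$ is an orthonormal basis and $\theta$ is close to its best $s$-term approximation $\theta_s$. In photon-counting instruments the signal is non-negative, and the measurements are independent counts

$$y_i\sim\mathrm{Poisson}\big((\Phi x)_i\big),\qquad 1\le i\le N.$$

We write $I=\|x\|_1$. A physical sensing matrix $\Phi$ has two properties [15]:

1. *Non-negativity:* $\Phi_{ij}\ge0$.
2. *Flux preservation:* every column of $\Phi$ sums to at most one.

A single-pixel camera [7] displays its masks one after another and divides the exposure time among them. It therefore obeys the stronger constraint

$$\sum_{i=1}^N\max_j\Phi_{ij}\le1. \tag{1}$$

The standard model of such a camera has independent entries, equal to $0$ or $1/N$ with equal probability. For this matrix, with $N\gtrsim s\log m$ and known $I$, the main theorem of Patil, Gurumoorthy and Rajwade [14, Theorem 2] states that a convex estimator satisfies, with high probability,

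$$\frac{\|\theta-\theta^\star\|_2}{I}\lesssim\frac N{\sqrt I}+\frac{\|\theta-\theta_s\|_1}{I\sqrt s}. \tag{2}$$

The first term was reduced to $\sqrt{N/I}$ in [8]. The rate $\sqrt{s\log m/I}$ appears in [10, 12], and is minimax optimal when $I$ is large enough.

These bounds say little about dim scenes. Every DCT coefficient of $x$ is at most $I\sqrt{2/m}$ in magnitude, so returning zero has relative error at most $\sqrt{2s/m}$ on an $s$-sparse signal. The rate $\sqrt{s\log m/I}$ beats this only when there are more than about $\log m$ photons per pixel.

### 1.1. Main Contributions

We keep the hardware model of [14]: each entry of our matrix is $0$ or $1/N$ with equal probability. However, the entries within some of the rows are correlated. For the DCT and Hadamard bases, and $I\ge m/s$, we prove

$$\frac{\|\theta-\theta^\star\|_2}{I}\lesssim\Big(\frac{s\log^5m}{mI}\Big)^{1/4}+\Big(\frac{s\log^5m}{mN}\Big)^{1/2}+\frac{\|\theta-\theta_s\|_2}{I}. \tag{3}$$

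Theorem 2 gives the statement for an arbitrary basis. It has the following features.

1. **A faster rate in polynomial time.** Up to logarithms, the first term is polynomially smaller than both $\sqrt{s/I}$ and $\sqrt{s/m}$ in the range $m/s\ll I\ll sm$.
2. **Fewer measurements than non-zero coefficients.** Eqn. (3) does not require $N\ge s$.
3. **No knowledge of $I$ or $s$.** One matrix and one estimator serve all intensities and sparsity levels. Removing the knowledge of $I$ was posed as an open problem in [14].
4. **Near-optimality.** Theorem 3 shows that no scheme obeying (1) does better in this range by more than a power of $\log m$, even with feedback and unlimited computation.

The idea is that a non-negative signal lies in an $\ell_1$ ball, and is therefore approximately determined by a random subset of its coefficients in an incoherent basis. Masks that concentrate on this subset measure each of its coefficients with less noise. The subset is itself sparse, so few masks are needed.

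### 1.2. Organization of the Paper

Section 2 describes the matrix and the estimator, and states the theorems. Section 3 compares them with earlier work, and Section 4 concludes. The theorems are proved in Section 5 and the supporting lemmas in Section 6.

## 2. Main Result

Throughout, $m\ge3$, and $L$ is a confidence parameter with $\log m\le L\le N\le m$. The typical choice is $L=\log m$. The letters $C,c$ denote positive absolute constants that may change between lines. Constants with subscripts are absolute and fixed.

Let $\psi_1,\dots,\psi_m$ be the columns of $\Psi$. For $S\subseteq\{1,\dots,m\}$, let $\theta_S$ be $\theta$ with the entries outside $S$ set to zero, and define

$$\kappa_S=\sum_{k\in S}\|\psi_k\|_\infty^2 .$$

We always have $\kappa_S\ge|S|/m$. Equality holds for the Hadamard basis, and $\kappa_S\le2|S|/m$ for the DCT.

### 2.1. Construction of Sensing Matrices

Each mask has a *type* $\epsilon$. Either $\epsilon=0$, or $\epsilon^2=2^{-j}$ for an integer $0\le j\le\log_2m$. The number of non-zero types is $J\le3L$. For each type we draw one $m\times d$ matrix $W$.

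- If $\epsilon=0$, take $d=m$ and $W=\Psi$.
- If $\epsilon>0$, put $K^2=\sum_k\|\psi_k\|_\infty^2$, $\;p_k=\|\psi_k\|_\infty^2/K^2$ and $d=\lceil C_0K^2L^3/\epsilon^2\rceil$. Draw $k_1,\dots,k_d$ independently from $p$. The $l$-th column of $W$ is $\psi_{k_l}/\sqrt{dp_{k_l}}$.

Since $1\le K^2\le m$, we have $d\le m^C$. Define the norm

$$\|h\|_\epsilon=\big(\|h\|_2^2+\epsilon^2\|h\|_1^2\big)^{1/2}.$$

**Lemma 1:** If $C_0\ge2$ is large enough, then with probability at least $1-2e^{-L}$,

$$\big|\|W^Th\|_2^2-\|h\|_2^2\big|\le\tfrac12\|h\|_\epsilon^2\qquad\text{for all }h\in\mathbb R^m. \tag{4}$$

Let $D$ be diagonal with $D_{jj}=\max\{1,\,3-(WW^T)_{jj}\}^{1/2}$. To generate a row of type $\epsilon$, draw fresh standard Gaussian vectors $g\in\mathbb R^d$ and $g'\in\mathbb R^m$, and set

$$a=\mathrm{sign}(Wg+Dg'),\qquad\text{row}=\frac{(\mathbf 1+a)^T}{2N}.$$

The estimator is given $W$ and $g$. Each entry of the row is $0$ or $1/N$ with equal probability, so (1) holds. Rows of type $0$ have independent entries, exactly as in [14].

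**Lemma 2:** Fix $W$ satisfying (4). Then $E[ga^T]=\sqrt{2/(3\pi)}\,W^T$, and

$$E\exp(u\,a^Th)\le\exp\big(\tfrac54u^2\|h\|_\epsilon^2\big)\qquad\text{for all }u\in\mathbb R,\ h\in\mathbb R^m.$$

A *block* consists of $n$ pairs of rows of one type. The matrix $\Phi$ stacks the following parts:

1. $n_*=\lfloor N/4\rfloor$ rows of type $0$, used to estimate the intensity.
2. Two blocks of type $0$, each with $n_0=\lfloor N/8\rfloor$ pairs. The second is called the *validation block*.
3. One block of each non-zero type, with $n_1=\lfloor N/(8J)\rfloor$ pairs. These are omitted if $n_1=0$.

Any remaining rows have type $0$ and are not used.

### 2.2. Reconstruction from a Single Block

From the first $n_*$ counts we form

$$\hat I=\frac{4N}{n_*}\sum_{i\le n_*}y_i,\qquad\mathcal X=\{v\in\mathbb R^m:\ v\succeq0,\ \|v\|_1\le\hat I\}.$$

We will need only $I\le\hat I\le4I$. Now take a block and number its rows $1,\dots,2n$. Subtracting the two counts in each pair cancels the unknown intensity. We put

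$$b_i=\frac{a_{2i-1}-a_{2i}}{\sqrt2},\qquad w_i=\sqrt2N(y_{2i-1}-y_{2i})=b_i^Tx+\eta_i,$$

where $\eta_i$ has mean zero given the masks. For $v\in\mathbb R^m$, define

$$z(v)=W^Tv+\frac{\sqrt{3\pi}}n\sum_{i=1}^ng_{2i-1}\,(w_i-b_i^Tv).$$

Let $r=\lfloor c_1n/L\rfloor$ and $\lambda=C_2(\hat ILN/n)^{1/2}$. Let $\mathrm{soft}_\lambda$ denote entrywise soft thresholding, and let $H_r$ keep the $\min(r,d)$ entries of largest magnitude. Starting from $v=0$, we repeat the update

$$v\leftarrow\mathcal R\big(H_r(\mathrm{soft}_\lambda(z(v)))\big) \tag{5}$$

a total of $\lceil\log_2(2+\hat I)\rceil$ times. The Euclidean projection of the result onto $\mathcal X$ is the *block estimate* $\hat x_\epsilon$.

The map $\mathcal R$ returns to the pixel domain. For $\epsilon=0$ it is $\mathcal R(\alpha)=\Psi\alpha$. For $\epsilon>0$, first round each entry of $\alpha$ to the nearest multiple of $\hat I/(dm)$ in $[-2\hat I,2\hat I]$, obtaining $\bar\alpha$. Then $\mathcal R(\alpha)$ is a point of $\mathcal X$ that solves the convex problem

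$$(\mathsf P):\quad\text{minimize }\|W^Tv-\bar\alpha\|_2\ \text{ such that }v\in\mathcal X$$

to additive accuracy $\epsilon\hat I$. We use a fixed deterministic solver whose only inputs are $W,\epsilon,\hat I,\bar\alpha$. Projected gradient descent on the squared objective, started at zero, does this in $m^{O(1)}$ operations.

**Theorem 1:** Fix $x=\Psi\theta\succeq0$, a value $\hat I\in[I,4I]$ and a non-empty index set $S$. Consider a block of type $\epsilon$ with $n$ pairs. If $\epsilon=0$, put $t=|S|$. If $\epsilon>0$, put $t=d\kappa_S/K^2$ and assume $t\ge L$. Suppose that $n\ge7tL/c_1$ and $nI/N\ge L^2$. Then, with probability at least $1-Ce^{-L}$,

$$\|\hat x_\epsilon-x\|_2^2\le C\Big(\frac Nn\,tLI+\epsilon^2I^2+\|\theta-\theta_S\|_2^2\Big).$$

Two comments explain this bound.

1. The number $t$ is the expected number of columns of $W$ that come from $S$. It replaces $s$ in both the noise term and the required number of rows.
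2. The term $\epsilon^2I^2$ is the cost of filling in the unsampled coefficients. For $\epsilon>0$, $t$ is of order $L^3\kappa_S/\epsilon^2$, and balancing the two terms gives the fourth root in (3).

### 2.3. Theorem on Reconstruction Error Bounds

The *candidates* are the zero vector and the estimates from all blocks other than the validation block. Let $x^\star$ be the candidate $v$ that minimizes $\sum_i(w_i-b_i^Tv)^2$ on the validation block, and put $\theta^\star=\Psi^Tx^\star$. The total cost is $m^{O(1)}\log(2+\hat I)$ arithmetic operations.

**Theorem 2:** Let $\Psi$ be any orthonormal basis, let $x=\Psi\theta\succeq0$ have intensity $I\ge C_*L^2$, and let $N\ge C_*L$. Let $y\sim\mathrm{Poisson}(\Phi x)$, with $\Phi$ as in Section 2.1. Fix any set $S$ of $s\ge1$ indices and put $Q=\kappa_SL^5$. With probability at least $1-Ce^{-L}$ over the design and the noise,

$$\frac{\|\theta-\theta^\star\|_2}I\le C\left[\Big(\frac QI\Big)^{1/4}+\Big(\frac QN\Big)^{1/2}+\Big(\frac LI\Big)^{1/2}+\frac{\|\theta-\theta_S\|_2}I\right]. \tag{6}$$

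If moreover $N\ge C_*sL$, then with the same probability,

$$\frac{\|\theta-\theta^\star\|_2}I\le C\left[\Big(\frac{sL}I\Big)^{1/2}+\frac{\|\theta-\theta_S\|_2}I\right]. \tag{7}$$

We add the following comments.

1. Neither $\Phi$ nor $\theta^\star$ depends on $S$, so each bound may be minimized over $S$. For $I\ge m/s$, the third term of (6) is at most the first. This gives (3).
2. Eqn. (7) implies (2) up to constants. To see this, let $S$ index the $2s$ largest coefficients, and use $\|\theta-\theta_{2s}\|_2\le s^{-1/2}\|\theta-\theta_s\|_1$. The assumption $I\ge C_*L^2$ excludes only cases with $N/\sqrt I>1$, where (2) is vacuous.
3. When $N\ge C_*sL$, the term $(Q/N)^{1/2}$ can be deleted from (6). Indeed, if $\sqrt{Q/I}\le sL/I$, then $Q/N\le Q/(sL)\le\sqrt{Q/I}$. Otherwise (7) is the stronger bound.
4. As an example, take the DCT with $s=\sqrt m$ and one photon per pixel, and ignore logarithms. Eqn. (2) is vacuous. The bounds of [8, 10, 12] give at best $m^{-1/4}$ from $m^{1/2}$ measurements. Eqn. (3) gives $m^{-3/8}$ from $m^{1/4}$ measurements.
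5. The proof of (7) uses only rows of type $0$, so (7) also holds for the matrix of [14] if the other blocks are omitted. Our proof of (6) needs the correlated rows.
6. Our probability bound is for each fixed signal. It is weaker than the value $1-2e^{-N/2}$ stated in [14], but that value rests on a central limit approximation, whereas ours is non-asymptotic.

### 2.4. A Lower Bound for All Single-Pixel Schemes

An *adaptive scheme* chooses each non-negative row $\Phi_i$ as a possibly random function of the earlier rows and counts, subject to (1) for every history. It then outputs an arbitrary estimate $\hat x$. The scheme may know $s$ and $I$.

**Theorem 3:** Let $\Psi$ be the DCT-II basis or the Walsh–Hadamard basis, and let $4\le s\le m$ and $I>0$. For every adaptive scheme with $N$ rows, there is an $x\succeq0$ with $\|x\|_1=I$ and $\|\Psi^Tx\|_0\le s$ such that, with probability at least $1/12$,

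$$\frac{\|\hat x-x\|_2}I\ge\frac c{\sqrt{\log m}}\left[\min\Big\{\Big(\frac sm\Big)^{1/2},\Big(\frac s{mI}\Big)^{1/4},\Big(\frac sI\Big)^{1/2}\Big\}+\Big(\frac s{mN}\Big)^{1/2}\mathbf 1_{\{N\le s/8\}}\right].$$

For these bases, and under the assumptions of Theorem 2 with $L=\log m$, the following statements hold up to powers of $\log m$.

1. For $m/s\le I\le sm$, Eqn. (3) is optimal for every $N$. If $N>s/8$, its second term is dominated by its first.
2. For $I>sm$, Eqn. (3) is optimal when $N\le s/8$, and (7) is optimal when $N\ge C_*s\log m$. We do not determine the rate between these two values of $N$.
3. For $I<m/s$, the zero estimate is already optimal.

## 3. Relation to Prior Work

### 3.1. Comparison with Bounds for Poisson Compressed Sensing

The table lists relative errors for DCT-sparse signals. The first four results assume known $I$ and $N\gtrsim s\log(m/s)$.

| Method | Relative error | Polynomial time |
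|---|---|---|
| Jensen–Shannon constraint [14] | $N/\sqrt I$ | Yes |
| Variance stabilization [8] | $\sqrt{N/I}$ | Yes |
| $\ell_0$-penalized likelihood, or zero [10] | $\min\{\sqrt{s\log(mI)/I},\sqrt{s/m}\}$ | No |
| LASSO [12], with $s$ the effective sparsity | $\sqrt{s\log m/I}$ | Yes |
| This paper | Eqns. (3) and (7) | Yes |

The rate in (7) is therefore known, and we include it to show that a single estimator covers all intensities. Recentring the counts without knowing $I$ was used for the canonical basis in [9]. The new results are (6) and Theorem 3.

Jiang, Raskutti and Willett [10] observed that their bounds on the squared error for the DCT and Hadamard bases differ by a factor of $s$ at low intensity. Their lower bound is of order $\min\{1/m,\,s\log(m/s)/I\}$, so (3) does not contradict it. Flux-preserving matrices that violate (1), such as the expanders in [16], lie outside the scope of Theorem 3.

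### 3.2. Comparison with Methods that Exploit Two Structures

Signals that are sparse in two bases were studied in [13]. The closest precedent for our design is the nested measurement scheme of Bahmani and Romberg [2], which composes two linear maps and inverts them in turn to recover sparse low-rank matrices. Here the inner map exploits non-negativity, and its size is chosen to trade photon noise against approximation error. The composition must also be binary, which Lemma 2 and the iteration (5) handle.

A fourth-root rate obtained by projecting onto the simplex is known in locally private estimation [3]. Its analogue here is $(\log m/I)^{1/4}$. The first term of (3) is smaller by a factor of $(s/m)^{1/4}$, up to logarithms.

Several ingredients are borrowed. Lemma 1 is a direct consequence of [5]. Sampling by local coherence follows [11], and $\kappa_S$ is a weighted sparsity in the sense of [17]. The first identity in Lemma 2 is Bussgang's [6], and (5) is a form of iterative hard thresholding [4]. The treatment of feedback in Theorem 3 follows Arias-Castro, Candès and Davenport [1].

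## 4. Conclusion

Correlated binary masks allow a polynomial-time estimator to reach the best low-light error available to a single-pixel camera, up to logarithms, for signals sparse in the DCT or Hadamard basis. In this regime about $\sqrt{sI/m}$ masks suffice, again up to logarithms, which can be far fewer than $s$.

We have not optimized the constants or the powers of $\log m$, and we report no numerical experiments. It remains open whether a polynomial-time estimator can attain (3) when all entries of $\Phi$ are independent.

## 5. Appendix

We use standard facts on nets and on sub-Gaussian and sub-exponential variables [18]. We also use the following inequality [9, Lemma 1]. If $y_i\sim\mathrm{Poisson}(\gamma_i)$ are independent and the $f_i$ are real numbers, then with probability at least $1-2e^{-u}$,

$$\Big|\sum_if_i(y_i-\gamma_i)\Big|\le\Big(2u\sum_if_i^2\gamma_i\Big)^{1/2}+\frac u3\max_i|f_i|. \tag{8}$$

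For our matrix, every rate satisfies $\gamma_i\le I/N$.

### 5.1. Proof of Theorem 1

Write $\sigma=\|\theta-\theta_S\|_2$ and $\beta=W^Tx$. Then

$$z(v)=\beta+\zeta+\Gamma(x-v),$$

where

$$\zeta=\frac{\sqrt{3\pi}}n\sum_ig_{2i-1}\eta_i,\qquad\Gamma=\frac{\sqrt{3\pi}}n\sum_ig_{2i-1}b_i^T-W^T.$$

**Step 1: $\beta$ is compressible.** We claim that, with probability at least $1-2e^{-L}$, there is a set $U\subseteq\{1,\dots,d\}$ with

$$|U|\le6t,\qquad\|\beta_{U^c}\|_2^2\le6\sigma^2. \tag{9}$$

For $\epsilon=0$, take $U=S$. For $\epsilon>0$, write $p(S)=\sum_{k\in S}p_k=t/d$, and define

$$S'=S\cup\{k\notin S:\ \theta_k^2>\sigma^2p_k/p(S)\},\qquad U=\{l:\ k_l\in S'\}.$$

Then $p(S')\le2p(S)$, so $E|U|\le2t$. Since $\beta_l^2=\theta_{k_l}^2/(dp_{k_l})$, the independent variables $\beta_l^2\mathbf 1_{\{l\notin U\}}$ are at most $\sigma^2/t$, and their sum has mean at most $\sigma^2$.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean at most $2t$ exceeds $6t$ with probability at most $e^{2(e-1)t-6t}\le e^{-L}$. Apply this to $|U|$ and, if $\sigma>0$, to $t\|\beta_{U^c}\|_2^2/\sigma^2$. This proves (9).

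From now on, fix $W$ satisfying (4) and (9). The hypothesis on $n$ gives $r\ge6t\ge|U|$, and also $n\ge L/c_1$.

**Step 2: The Poisson noise.** We have $nd\le e^{CL}$ and $n\ge L$. Hence, with probability at least $1-Ce^{-L}$, every coordinate $l$ satisfies

$$\max_i|(g_{2i-1})_l|\le C\sqrt L,\qquad\sum_i(g_{2i-1})_l^2\le Cn.$$

Condition on all the Gaussian vectors, and hence on the masks. Then $\zeta_l$ is a sum of the form in (8), with $\max|f_i|\le C\sqrt L\,N/n$ and $\sum f_i^2\gamma_i\le CIN/n$. Take $u=L+\log d$ and a union bound over $l$. With probability at least $1-2e^{-L}$,

$$\|\zeta\|_\infty\le C\sqrt{ILN/n}+CL^{3/2}N/n\le\lambda.$$

The last inequality uses $nI/N\ge L^2$ and $\hat I\ge I$, and it fixes the constant $C_2$.

**Step 3: A bound on $\Gamma$ that is uniform over all possible iterates.** For every iterate $v$, the vector $x-v$ lies in one of at most $e^{CrL}$ subspaces of dimension at most $r+1$. These subspaces do not depend on the masks or counts of the block.

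- For $\epsilon=0$, they are spanned by $x$ and $r$ columns of $\Psi$.
- For $\epsilon>0$, the $r$-sparse rounded vector $\bar\alpha$ takes at most $(d(4dm+1))^r$ values. We use the lines spanned by the corresponding vectors $x-\mathcal R(\alpha)$, together with the line spanned by $x$.

Fix $h$ and $u$ with $\|h\|_\epsilon\le1$ and $\|u\|_2\le1$. By Lemma 2, $(u^Tg_{2i-1})(b_i^Th)$ has mean $u^TW^Th/\sqrt{3\pi}$. As a product of two sub-Gaussian variables, it has sub-exponential norm at most $C$. Bernstein's inequality gives

$$\Pr\big(|u^T\Gamma h|>1/72\big)\le2e^{-cn}.$$

In each of the subspaces above, choose a $1/2$-net of the unit ball for the norm $\|\cdot\|_\epsilon$, with at most $5^{r+1}$ points. For each $T\subseteq\{1,\dots,d\}$ with $|T|\le r$, choose a $1/2$-net of the Euclidean unit ball of $\mathbb R^T$. There are at most $e^{CrL}\le e^{Cc_1n}$ pairs of net points, and passing from the nets to the balls costs a factor of at most $4$. If $c_1$ is small enough, then with probability at least $1-2e^{-L}$,

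$$\max_{|T|\le r}\|(\Gamma(x-v))_T\|_2\le\tfrac1{18}\|x-v\|_\epsilon\qquad\text{for every iterate }v. \tag{10}$$

The rest of the proof is deterministic.

**Step 4: Thresholding.** Put $\beta^\circ=\mathrm{soft}_\lambda(\beta+\zeta)$. Since $\|\zeta\|_\infty\le\lambda$, each $\beta^\circ_l$ lies between $0$ and $\beta_l$, and is within $2\lambda$ of $\beta_l$. By (9),

$$\|\beta^\circ-\beta\|_2^2\le24t\lambda^2+6\sigma^2,\qquad\|\beta^\circ_{U^c}\|_2\le\sqrt6\,\sigma.$$

For an iterate $v$, let $\xi=\mathrm{soft}_\lambda(z(v))$ and $\Delta=\|x-v\|_\epsilon/18$. Soft thresholding is $1$-Lipschitz in each coordinate. By (10), the restriction of $\xi-\beta^\circ$ to any set of at most $r$ coordinates therefore has norm at most $\Delta$.

Let $T$ be the set kept by $H_r$, and let $\alpha=\xi_T$. Since $|T|\ge|U|$, we have $\|\xi_{U\setminus T}\|_2\le\|\xi_{T\setminus U}\|_2$. Hence

$$\|\beta^\circ_{U\setminus T}\|_2\le\|\xi_{T\setminus U}\|_2+\Delta\le\sqrt6\,\sigma+2\Delta.$$

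Splitting the coordinates into $T$, $U\setminus T$ and the rest gives $\|\alpha-\beta^\circ\|_2\le3\Delta+2\sqrt6\,\sigma$. Therefore

$$\|\alpha-\beta\|_2\le\tfrac16\|x-v\|_\epsilon+C(\sigma+\lambda\sqrt t). \tag{11}$$

**Step 5: Returning to the pixel domain.** Let $h=\mathcal R(\alpha)-x$. We claim that

$$\|h\|_\epsilon\le3\|\alpha-\beta\|_2+C\epsilon I. \tag{12}$$

For $\epsilon=0$ this follows from orthonormality. Let $\epsilon>0$. By (4), each row of $W$ has norm at most $\sqrt2$, so $\|\beta\|_\infty\le\sqrt2I\le2\hat I$. Since $\epsilon\ge m^{-1/2}$, rounding gives

$$\|\bar\alpha-\beta\|_2\le\|\alpha-\beta\|_2+\epsilon\hat I.$$

The signal $x$ is feasible for $(\mathsf P)$. Thus $\|W^Th\|_2\le2\|\bar\alpha-\beta\|_2+\epsilon\hat I$, and also $\|h\|_1\le5I$. Finally, (4) gives $\|h\|_\epsilon^2\le2\|W^Th\|_2^2+2\epsilon^2\|h\|_1^2$. These inequalities prove (12).

**Step 6: Contraction.** By (11) and (12), the next iterate $v^+$ satisfies

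$$\|v^+-x\|_\epsilon\le\tfrac12\|v-x\|_\epsilon+C(\sigma+\lambda\sqrt t+\epsilon I).$$

The initial error is at most $\sqrt2I$. After $\lceil\log_2(2+\hat I)\rceil$ updates, its contribution is at most $\sqrt2\le C\lambda$. Projection onto $\mathcal X$, which contains $x$, does not increase the Euclidean error. Since $\lambda^2\le CILN/n$, the theorem follows. $\Box$

### 5.2. Proof of Theorem 2

Write $\sigma=\|\theta-\theta_S\|_2$ and $\kappa=\kappa_S$.

**Step 1: The intensity.** For $i\le n_*$, the variables $N(\Phi x)_i/I$ are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, the sum of these $n_*$ rates is between $3/4$ and $5/4$ times $n_*I/(2N)$, except with probability $2e^{-cN}$. By (8), the sum of the counts is then between $3/4$ and $5/4$ times the sum of the rates, except with probability $2e^{-cI}$.

Hence $I\le\hat I\le4I$ with probability at least $1-4e^{-L}$. We condition on such a value. It is independent of all the blocks.

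**Step 2: A good candidate exists.** Whenever $N\ge112\,sL/c_1$, Theorem 1 applies to the block of type $0$, because $n_0\ge N/16$. It gives a candidate with

$$\|v-x\|_2^2\le C(sLI+\sigma^2). \tag{13}$$

For general $N$, put $\rho=C_3\big(\sqrt{Q/I}+Q/N\big)$ with $C_3$ large. We show that, with probability at least $1-Ce^{-L}$, some candidate satisfies

$$\|v-x\|_2^2\le C(\rho I^2+\sigma^2). \tag{14}$$

(a) *Suppose $\rho\ge\min(1,\kappa)$.* We have $\|x\|_2\le I$ and $|\theta_k|\le\|\psi_k\|_\infty I$. Hence $\|x\|_2^2\le\min(1,\kappa)I^2+\sigma^2$, and the zero candidate satisfies (14).

(b) *Suppose $\rho<1/m$.* Since $s\le m\kappa$, we have $sL\le Q/\rho$. It follows that $sL\le N/C_3$ and $sL\le\rho I$. Thus (13) applies and implies (14).

(c) *Suppose $1/m\le\rho<\min(1,\kappa)$.* Choose a type with $\rho\le\epsilon^2\le2\rho$. Since $\rho<\kappa$ and $\rho^2<\kappa$,

$$N\ge C_3Q/\rho\ge C_3L^5,\qquad I\ge C_3^2Q/\rho^2\ge C_3^2L^5.$$

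Consequently $n_1\ge N/(48L)$ and $n_1I/N\ge L^2$. The definition of $d$ gives

$$L\le\frac{C_0L^3\kappa}{2\rho}\le t\le\frac{2C_0Q}{L^2\rho}\le\frac{2C_0N}{C_3L^2}.$$

For large $C_3$, this implies $n_1\ge7tL/c_1$, so Theorem 1 applies. Its noise term satisfies

$$\frac N{n_1}\,tLI\le\frac{96\,C_0QI}\rho\le C\rho I^2.$$

Together with $\epsilon^2\le2\rho$, this proves (14).

**Step 3: Validation finds a good candidate.** Condition on the candidates. There are at most $J+2$ of them, and they are independent of the validation block. For each one, $h=v-x$ satisfies $\|h\|_1\le5I$.

On the validation block, the entries of $b_i$ are independent and centred, have variance one, and are bounded by $\sqrt2$. By Bernstein's inequality and $N\ge C_*L$, with probability at least $1-Ce^{-L}$ all candidates satisfy

$$\tfrac12\|h\|_2^2\le\frac1{n_0}\sum_i(b_i^Th)^2\le2\|h\|_2^2.$$

Given such masks, $n_0^{-1}\sum_i\eta_ib_i^Th$ has the form in (8), with $\max|f_i|\le CI$ and $\sum f_i^2\gamma_i\le CI\|h\|_2^2$. Take $u=2L$. With probability at least $1-Ce^{-L}$, all candidates satisfy

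$$\Big|\frac1{n_0}\sum_i\eta_ib_i^Th\Big|\le C\sqrt{IL}\,\|h\|_2+CIL\le\tfrac18\|h\|_2^2+CIL.$$

Expanding the square now gives

$$\tfrac14\|h\|_2^2-CIL\le\frac1{n_0}\sum_i\big[(w_i-b_i^Tv)^2-\eta_i^2\big]\le3\|h\|_2^2+CIL.$$

The estimate $x^\star$ minimizes the middle expression, so

$$\|x^\star-x\|_2^2\le12\min_v\|v-x\|_2^2+CIL.$$

Combining this with (14) proves (6), and combining it with (13) proves (7). $\Box$

### 5.3. Proof of Theorem 3

Below, $\phi\chi$ denotes the entrywise product of two vectors.

**Lemma 3:** Let $\Psi$ be either basis, let $M\le m/4$ be a power of two, and put $R=\lfloor m/(4M)\rfloor$. There are a probability vector $\phi$ and vectors $\chi_0=\mathbf 1,\chi_1,\dots,\chi_R$, with $\|\chi_\nu\|_\infty\le\sqrt2$, such that:

1. The $\chi_\nu$ are orthonormal for the inner product $\sum_j\phi_ju_jv_j$.
2. The vectors $\Psi^T(\phi\chi_\nu)$ have disjoint supports, each of size at most $2M$, and $\|\phi\chi_\nu\|_2^2\ge2M/(3m)$.

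**Step 1: A family of signals.** Let $1\le q\le s/4$ be an integer, and choose a power of two $M$ with $s/(8q)<M\le s/(4q)$. Then $R\ge q$ and $R\ge mq/(2s)$. For $\omega\in\mathbb R^R$ with at most $q$ non-zero entries, put

$$x(\omega)=I\phi\Big(\mathbf 1+\sum_{\nu=1}^R\omega_\nu\chi_\nu\Big).$$

Its entries sum to $I$, and it has at most $2M(q+1)\le s$ non-zero coefficients. Call $\omega$ *admissible* if $\|\sum_\nu\omega_\nu\chi_\nu\|_\infty\le1/2$. In that case $x(\omega)\succeq I\phi/2\succeq0$.

To define the experiment for all $\omega$, let $y_i$ have rate

$$\gamma_i(\omega)=\max\{\Phi_ix(\omega),\ I\Phi_i\phi/2\}.$$

This agrees with the true model for admissible $\omega$. Given $\hat x$, set $\hat\omega_\nu=\langle\hat x,\phi\chi_\nu\rangle/(I\|\phi\chi_\nu\|_2^2)$. By part 2 of Lemma 3,

$$\|\hat x-x(\omega)\|_2^2\ge\frac{I^2s}{12mq}\|\hat\omega-\omega\|_2^2. \tag{15}$$

We use two priors, each with a scale $\delta$ satisfying $\delta^2\le1/(64q\log m)$. Under both, every coordinate of $\sum_\nu\omega_\nu\chi_\nu$ is centred and sub-Gaussian with variance proxy $2q\delta^2$. Hence $\omega$ is inadmissible with probability at most

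$$2m\exp\big(-1/(16q\delta^2)\big)\le2m^{-3}<1/12.$$

For each prior we will show that

$$\Pr\big(\|\hat\omega-\omega\|_2^2\ge q\delta^2/16\big)\ge1/6. \tag{16}$$

By (15), some admissible $\omega$ then has $\|\hat x-x(\omega)\|_2^2\ge cI^2s\delta^2/m$ with probability at least $1/12$.

**Step 2: The limit set by the photon count.** Form $q$ disjoint groups of $B=\lfloor R/q\rfloor$ indices, so that $qB\ge mq/(4s)$. Independently for each group, leave it empty with probability $1/2$. Otherwise put $\pm\delta$, with a uniform sign, at one uniformly chosen index of the group. Take

$$\delta^2=\min\Big\{\frac1{64q\log m},\ \frac{mq}{128\,sI}\Big\}.$$

Define the random variables

$$\Lambda_\nu=2I\delta^2\sum_i\frac{(\Phi_i(\phi\chi_\nu))^2}{\Phi_i\phi}.$$

Rows with $\Phi_i\phi=0$ have rate zero for all $\omega$, and are omitted. Part 1 of Lemma 3 and Bessel's inequality give

$$\sum_\nu(\Phi_i(\phi\chi_\nu))^2\le\sum_j\phi_j\Phi_{ij}^2\le(\Phi_i\phi)\max_j\Phi_{ij}.$$

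By (1), $\sum_\nu\Lambda_\nu\le2I\delta^2$ for every history.

The Kullback–Leibler divergence of $\mathrm{Poisson}(\gamma)$ from $\mathrm{Poisson}(\gamma')$ is at most $(\gamma-\gamma')^2/\gamma'$. Let $\omega'$ differ from $\omega$ by $\pm\delta$ in coordinate $\nu$. By the chain rule, the laws of the full history satisfy $\mathrm{KL}(P_\omega\|P_{\omega'})\le E_\omega\Lambda_\nu$.

For a group $G$, let $P_G^0$ and $P_G^1$ be the laws of the history given that $G$ is empty and non-empty. Joint convexity of the divergence gives

$$\mathrm{KL}(P_G^0\|P_G^1)\le\frac1B\sum_{\nu\in G}E[\Lambda_\nu\mid G\text{ empty}]\le\frac2B\sum_{\nu\in G}E\Lambda_\nu.$$

The average over groups is at most $4I\delta^2/(qB)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Any rule for deciding which groups are empty therefore makes at least $3q/8$ mistakes in expectation. It makes at most $q$, so it makes at least $q/4$ with probability at least $1/6$. Apply this to the rule that declares $G$ empty when $\|\hat\omega_G\|_2<\delta/2$. Each mistake contributes at least $\delta^2/4$ to $\|\hat\omega-\omega\|_2^2$, which proves (16).

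The squared relative error is thus at least $(c/\log m)\min\{s/(mq),\,q/I\}$. Taking $q$ to be the integer in $[1,s/4]$ nearest to $\sqrt{sI/m}$ gives the first term of the theorem.

**Step 3: The limit set by the number of measurements.** Suppose $N\le s/8$. Put $q=2N$ and $\delta^2=1/(64q\log m)$. Let $\omega_1,\dots,\omega_q$ be independent $\mathcal N(0,\delta^2)$, and let the other entries be zero.

Reveal the exact values $\Phi_ix(\omega)$ to the estimator. The counts then carry no further information. Each row is chosen from the past and from independent randomness. By induction, the posterior is the prior conditioned on an affine subspace of codimension at most $N$. It is therefore Gaussian, with covariance $\delta^2$ times a projection of rank at least $N$.

Let $Z$ be chi-square with $N$ degrees of freedom. Anderson's inequality and the Paley–Zygmund inequality give

$$\Pr\big(\|\hat\omega-\omega\|_2^2\ge N\delta^2/4\big)\ge\Pr(Z\ge N/4)\ge3/16.$$

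This proves (16), and gives squared relative error at least $cs/(mN\log m)$. The larger of the two lower bounds is at least half their sum. $\Box$

## 6. Supplemental Material

**Proof of Lemma 1.** The case $\epsilon=0$ is immediate. For $\epsilon>0$ we use [5, Theorem 1.1], which provides absolute constants $\delta_0,A_0,A_1>0$ with the following property. Let $X_1,\dots,X_d$ be independent copies of a random vector $X\in\mathbb R^m$ with $\|X\|_\infty\le K$. Let $T\subseteq\{h:\|h\|_1\le\sqrt u\}$ and $0<\delta<\delta_0$, and suppose that

$$d\ge A_0K^2\delta^{-2}u\log(em)\log^2(uK^2/\delta).$$

Then, with probability at least $1-2\exp(-\delta^2d/(uK^2))$,

$$\sup_{h\in T}\Big|\frac1d\sum_l\langle h,X_l\rangle^2-E\langle h,X\rangle^2\Big|\le A_1\delta\Big(1+\sup_{h\in T}E\langle h,X\rangle^2\Big).$$

Take $X=\psi_k/\sqrt{p_k}$ with $k\sim p$. Then $\|X\|_\infty=K$ and $E\langle h,X\rangle^2=\|h\|_2^2$. Let $T=\{h:\|h\|_\epsilon\le1\}$ and $u=\epsilon^{-2}$, and fix $\delta<\delta_0$ with $2A_1\delta\le1/2$. Since $1\le uK^2\le m^2$, our choice of $d$ meets the condition when $C_0$ is large, and the failure probability is at most $2e^{-L}$. Homogeneity gives (4). $\Box$

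**Proof of Lemma 2.** Applying (4) to the coordinate vector $e_j$ gives $(WW^T)_{jj}\le2$. Hence $Y_j=(Wg+Dg')_j$ has variance $3$, and $E[g\mid Y_j]=W^Te_jY_j/3$. Since $E|Y_j|=\sqrt{6/\pi}$, the first claim follows.

Given $g$, the signs $a_j$ are independent with means $\varphi_j((Wg)_j)$. Here $\varphi_j(t)=2\Pr(D_{jj}g_j'\le t)-1$ is odd, and $|\varphi_j'|\le1$ because $D_{jj}\ge1$. Put $F(g)=\sum_jh_j\varphi_j((Wg)_j)$. By Hoeffding's lemma,

$$E[\exp(u\,a^Th)\mid g]\le\exp\big(uF(g)+u^2\|h\|_2^2/2\big).$$

The gradient of $F$ is $W^T\tilde h$ for a vector $\tilde h$ with $|\tilde h_j|\le|h_j|$. Since (4) holds for all vectors,

$$\|\nabla F\|_2^2\le\tfrac32\|\tilde h\|_\epsilon^2\le\tfrac32\|h\|_\epsilon^2.$$

Also $EF(g)=0$, because $F$ is odd. Gaussian concentration for Lipschitz functions gives $E\exp(uF(g))\le\exp(\frac34u^2\|h\|_\epsilon^2)$, which proves the second claim. $\Box$

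**Proof of Lemma 3.** The Walsh–Hadamard basis consists of the characters of $\mathbb F_2^{\log_2m}$, divided by $\sqrt m$. Let $V$ be a subgroup of $M$ characters, and let $\phi$ be their sum divided by $m$. This is the uniform distribution on the annihilator of $V$. Choose $\chi_1,\dots,\chi_R$ from distinct non-trivial cosets of $V$. Both claims follow from the orthogonality of characters, with $\|\phi\chi_\nu\|_2^2=M/m$.

The DCT-II vectors are proportional to $(\cos kt_j)_j$ for $0\le k<m$, where $t_j=\pi(j-\frac12)/m$. Take the Fejér kernel and a family of carriers:

$$\phi_j=\frac1m\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)\cos(it_j)\ge0,\qquad(\chi_\nu)_j=\sqrt2\cos(2M\nu t_j)\quad(\nu\ge1).$$

Then $\sum_j\phi_j=1$, and $\sum_j\phi_j\cos(kt_j)=0$ for $M\le k\le m$. Since $4MR\le m$, the product formula for cosines gives part 1. The same formula gives, for $\nu\ge1$,

$$(\phi\chi_\nu)_j=\frac{\sqrt2}m\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)\cos\big((2M\nu+i)t_j\big).$$

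These frequency bands lie below $m$, and are disjoint from each other and from the band of $\phi$. Finally, for every $\nu\ge0$,

$$\|\phi\chi_\nu\|_2^2=\frac1m\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)^2=\frac{2M^2+1}{3Mm}\ge\frac{2M}{3m}.\qquad\Box$$
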